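\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\tow}{tow}
\DeclareMathOperator{\Ball}{Ball}
\DeclareMathOperator{\ORS}{ORS}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Var}{Var}

\title{$(1+\eps)$-Approximate Weighted Matching via\\ Randomized Composable Coresets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Assadi, Bateni and Mirrokni gave a $(2+\eps)$-approximate randomized composable coreset for maximum weight matching, in which each edge is copied to $O(\eps^{-1}\log(1/\eps))$ machines. Even for unweighted bipartite graphs, the best ratio known for such coresets has been $3/2+\eps$. We obtain ratio $1+\eps$ on general weighted graphs, with each edge sent to a single machine. For every fixed number $k$ of machines, our coreset has $O_{k,\eps}(n)$ edges, whatever the weights, and is computed in polynomial time. For unrestricted $k$ we give a second coreset. It yields a two-round $(1+\eps)$-approximate MapReduce algorithm with memory $\widetilde O(\sqrt{mn\rho})$, where $\rho$ is the density of ordered Ruzsa--Szemer\'edi graphs. Some overhead is necessary: every ratio below $3/2$ requires size $2^{\Omega(k/\log k)}\,n$ for large $n$.
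\end{abstract}

\section{Introduction}

In the \emph{maximum weight matching} (MWM) problem we are given a graph with $n$ vertices and $m$ weighted edges, and we seek vertex-disjoint edges of largest total weight. The problem is a basic step in clustering, graph partitioning and market design. On one machine it can be solved exactly in polynomial time~\cite{Edm65}, and within a factor $1+\eps$ in linear time~\cite{DP14}.

Graphs that are too large for one machine are often handled by \emph{randomized composable coresets}. The edges are spread at random over $k$ machines, each machine selects a few of its own edges, and a coordinator solves the problem on the selected edges. This takes two rounds of MapReduce. The difficulty is that each machine must judge its edges after seeing only a $1/k$ fraction of the graph.

In this paper we show that such independent selections can preserve a $(1+\eps)$-approximate MWM.

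\subsection{Background and Related Work}

\begin{table}[t]
\centering
\caption{Randomized composable coresets for matching, for constant $\eps$. Here $W$ is the ratio of the largest to the smallest weight, and $\rho$ is defined in Section~\ref{sec:results}.}\label{tab}
\medskip
\begin{tabular}{ccccc}
\hline
\textbf{Reference}&\textbf{Graphs}&\textbf{Ratio}&\textbf{Multiplicity}&\textbf{Size}\\
\hline
\cite{AK17}&unweighted&$O(1)$&$1$&$O(n)$\\
\cite{KMT21}&unweighted bipartite&$2+o(1)$&$1$&$n-1$\\
\cite{ABBMS19}&unweighted&$3/2+\eps$&$1$&$\widetilde O(n)$\\
\cite{ABM19}&weighted&$2+\eps$&$O(\eps^{-1}\log(1/\eps))$&$O(n)$\\
\hline
Theorem~\ref{thm:fixed}&weighted&$1+\eps$&$1$&$O_k(n)$\\
Theorem~\ref{thm:all}&weighted&$1+\eps$&$1$&$O(n\rho\log 2W)$\\
\hline
\end{tabular}
\end{table}

Assadi and Khanna~\cite{AK17} introduced randomized coresets for matching. Assadi et al.~\cite{ABBMS19} reached ratio $3/2+\eps$ on unweighted graphs. Our starting point is the theorem of Assadi, Bateni and Mirrokni~\cite{ABM19}: greedy matchings form a $(2+\eps)$-approximate coreset for MWM, which gives a two-round algorithm with memory $O_\eps(\sqrt{mn}+n)$. See Table~\ref{tab}. Known MapReduce algorithms with ratio $1+\eps$ use a number of rounds that grows with $1/\eps$~\cite{AG15,GKMS19}.

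Weighted versions of the $3/2+\eps$ bound are known for one-way communication~\cite{BDL21} and for random-order streams~\cite{HW24}. In unweighted random-order streams, Assadi and Behnezhad~\cite{AB21} went slightly below $3/2$. Very recently, Farhadi, Hajiaghayi and Mahdavi~\cite{FHM26} obtained ratio $1+\eps$ for MWM in that model, and theirs is the work closest to ours in technique. Their algorithm learns selection rules from a prefix of the stream and applies them to all later edges. Machines that build coresets cannot pass such rules to one another.

\subsection{Our Contribution}\label{sec:results}

Our first result (Theorem~\ref{thm:fixed}) is a $(1+\eps)$-approximate coreset of linear size for every fixed number of machines. The size has no logarithmic factor and does not depend on the weights.

Our second result covers every $k$. Let $\ORS(n,\gamma)$ be the largest $t$ with the following property: for some $N\le n$ there are matchings $M_1,\dots,M_t$ between two sets of $N$ vertices, each of size at least $\gamma N$, such that for $i<j$ no edge of $M_j$ has both ends in $V(M_i)$. This is the bipartite form of the ordered Ruzsa--Szemer\'edi parameter of Behnezhad and Ghafari~\cite{BG24}; see also~\cite{Pra25}. Put
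\[
\rho:=\ORS\big(n,(\eps/2)^{C}\big)
\]
for a large absolute constant $C$. For fixed $\eps$ one has $n^{\Omega(1/\log\log n)}\le\rho\le o(n)$~\cite{FLN02,BG24}, and the true order is open. Theorems~\ref{thm:all} and~\ref{thm:mr} give ratio $1+\eps$ in two rounds with memory $O_\eps(\sqrt{mn\rho\log n}+n)$.

\paragraph{Comparison with prior work.}
\begin{itemize}
\item Relative to~\cite{ABM19}, the ratio drops from $2+\eps$ to $1+\eps$ and edges are no longer replicated. To our knowledge, no coreset of near-linear size with ratio below $3/2$ was known for large fixed $k$, even on unweighted bipartite graphs.
\item Our coresets are larger than that of~\cite{ABM19}. The constant in Theorem~\ref{thm:fixed} is a tower of height $\poly(1/\eps)$, and Theorem~\ref{thm:all} uses exponential local time. In particular, we do not obtain ratio $1+\eps$ with size $O(n)$ uniformly in $k$. Appendix~\ref{app} shows that this is impossible for every ratio below $3/2$, although its lower bounds do not match our upper bounds.
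\item Lemma~\ref{lem:add} is a close relative of~\cite[Theorem~3.5]{FHM26}. Its plan, to compute prices locally on a partly unseen graph and to test pairs of price thresholds by sampling, appears there. We need multigraphs of every size, real weights and explicit bounds, so we give a separate proof. It uses a different sampling procedure and no random bipartition. Combining rules learned independently on different machines is an additional step. Theorem~\ref{thm:all} uses a different method.
\end{itemize}

\section{Preliminaries}

We identify a graph with its edge set and write $\opt(G)$ for the weight of an MWM. The input is a simple graph with positive weights on a known vertex set. Auxiliary graphs may have parallel edges. Edges carry identifiers and are \emph{scanned} by decreasing weight, with ties broken by identifier. The smaller endpoint of an edge is its \emph{leaf} and the larger is its \emph{center}. For a vector $x$ on edges, $x(v):=\sum_{e\ni v}x_e$. Let $\tow_0(x):=x$ and $\tow_{h+1}(x):=2^{\tow_h(x)}$. In proofs, $\eps,\delta,\eta$ are reciprocals of sufficiently large integers, and constant factors in errors are removed by rescaling.

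\paragraph{Samples.} A \emph{$p$-sample} of $G$ contains each edge independently with probability $p$.

\begin{lemma}\label{lem:split}
If $q_1+\dots+q_J\le p$, then from a $p$-sample one can generate independent samples of rates $q_1,\dots,q_J$, all contained in it.
\end{lemma}
\begin{proof}
Let $\zeta$ be a vector of independent bits with means $q_i$. Keep each sampled edge with probability $\Pr(\zeta\ne0)/p\le 1$, and assign it to the new samples by a fresh copy of $\zeta$ conditioned on $\zeta\neq0$.
\end{proof}

\paragraph{Fractional matchings.} We use a standard consequence of Edmonds' theorem~\cite{Edm65}.

\begin{lemma}\label{lem:round}
Let $x\ge0$ be supported on $H$, with $x(v)\le1$ for all $v$. Suppose $x\le x'+x''$, where $x'$ is a convex combination of matchings and $x''\ge 0$ has total mass at most $\delta^2$ between any two vertices. Then $\opt(H)\ge w\cdot x/(1+\delta)$.
\end{lemma}
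\begin{proof}
A vertex set of odd size $\ell$ spans mass at most $\min\{\frac\ell2,\frac{\ell-1}2(1+\delta^2\ell)\}\le(1+\delta)\frac{\ell-1}2$. So $x/(1+\delta)$ lies in the matching polytope of $H$.
\end{proof}

\subsection{Randomized Composable Coresets}

A \emph{random $k$-partition} $G^{(1)},\dots,G^{(k)}$ sends each edge of $G$ independently to one uniformly random machine. Let $\mathsf{ALG}$ return at most $s$ edges of its input. It may be randomized and may know $k$. It is an \emph{$\alpha$-approximate randomized composable coreset of size $s$} if, for every $G$,
\[
\alpha\cdot\Ex\Big[\opt\big(\mathsf{ALG}(G^{(1)})\cup\dots\cup\mathsf{ALG}(G^{(k)})\big)\Big]\ge\opt(G).
\]
In MapReduce, the first round creates the partition and the second sends the coresets to one machine. With high probability each machine receives $O(m/k+ks+n)$ edges.

\subsection{From Additive to Multiplicative Error}

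Let $\beta:=1/\eps$ and let $E_j$ consist of the edges with weight in $[\beta^j,\beta^{j+1})$. The $j$th \emph{window} is $G_j:=E_{j-1}\cup E_j\cup E_{j+1}$. Let $\mu_j$ be the largest cardinality of a matching in $G_j$.

The \emph{$g$-contraction} of $G_j$ maps the vertices independently and uniformly to $N:=g/\eps^4$ buckets, deletes loops, and divides weights by $\beta^{j+2}$ (cf.~\cite{AKL16}). If $g/\eps^4\ge n$, it only rescales the weights, and $N:=n$. A matching in the contraction is also a matching in $G_j$. The next lemma is an additive variant of the composition lemma of Bernstein et al.~\cite{BCD25}.

\begin{lemma}\label{lem:win}
Let $H\subseteq G$ be random. If for every $j$
\begin{equation}\label{eq:win}
\Ex\opt(H\cap G_j)\ge\opt(G_j)-O(\eps^4)\,\beta^{j+2}\mu_j,
\end{equation}
then $\Ex\opt(H)\ge(1-O(\eps))\opt(G)$. Moreover, \eqref{eq:win} holds if, for some fixed $g\in[\mu_j,2\mu_j)$, the image of $H$ preserves the optimum of the $g$-contraction up to expected additive error $O(\eps^8)N$.
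\end{lemma}
\begin{proof}
Let $m_j$ be the largest cardinality of a matching among edges of weight at least $\beta^j$. The greedy matching has at least $m_j/2$ such edges, so $\sum_j\beta^jm_j\le4\opt(G)$. Also $\mu_j\le m_{j-1}$.

Start with an MWM $M$ and treat the nonempty classes $E_j$ one at a time. Let $P$ be an MWM of $H\cap G_j$, and let $\lambda_j:=\opt(G_j)-w(P)$. An edge of $M\setminus G_j$ can touch a component of $(M\cap G_j)\triangle P$ only at an end of a path. Modify $M$ in three steps.
\begin{enumerate}
\item For each path end touched by an $M$-edge of weight at least $\beta^{j+2}$, delete from $M$ the nearest edge of $M\cap E_j$ on that path, if there is one. This costs at most $2m_{j+2}\beta^{j+1}$. After recomputing the components, none that meets $M\cap E_j$ has such an end.
\item Replace $M$ by $P$ on all components that meet $M\cap E_j$. This costs at most $\lambda_j$, because the opposite replacement in $P$ yields a matching of $G_j$.
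\item Delete the edges of $M\setminus G_j$ that now conflict with a new edge. There are at most $2m_j$ of them, each lighter than $\beta^{j-1}$.
\end{enumerate}
Now $M$ is a matching with $M\cap E_j\subseteq H$. Only edges of $H$ are ever inserted, so finally $M\subseteq H$. The expected total loss is at most $\sum_j\Ex\lambda_j+16\eps\opt(G)=O(\eps)\opt(G)$.

For the second claim, fix an MWM of $G_j$. Each of its edges has an endpoint that collides with another of its vertices with probability at most $4\eps^4$. The edges without collisions form a matching in the contraction. Finally, $\eps^8N\le2\eps^4\mu_j$.
\end{proof}

\section{A Linear-Size Coreset for Maximum Weight Matching}

\begin{theorem}\label{thm:fixed}
For every $\eps\in(0,1)$ and $k\ge1$, MWM on general graphs has a $(1+\eps)$-approximate randomized composable coreset of size $\tow_{\poly(1/\eps)}(k)\cdot n$. It uses only private randomness and takes polynomial time for fixed $k$ and $\eps$.
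\end{theorem}

A \emph{filter} is a set $U$ of possible weighted edges, given by a membership test. The main step is to learn a good filter from a sample.

\begin{lemma}\label{lem:filter}
Given a $p$-sample of $G$, one can construct a random filter $U$ with
\[
\Ex|G\cap U|\le\tow_{\poly(1/\eps)}(1/p)\cdot n,\qquad \Ex\opt(G\cap U)\ge(1-O(\eps))\opt(G).
\]
For fixed $p$ and $\eps$, membership in $U$ can be tested in polynomial time.
\end{lemma}

Different machines learn different filters, and each holds only part of $G\cap U$. We overcome this by separating frequent and rare edges, as is done in stochastic matching~\cite{BFHR19}.

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Let $\tau:=\eps^3/k$ and $J:=\lceil\tau^{-1}\ln(k/\eps)\rceil$. By Lemma~\ref{lem:split}, each machine generates independent samples $S_0$ of rate $1/(2k)$ and $S_1,\dots,S_J$ of rate $1/(2kJ)$. It learns a filter $U_i$ from $S_i$ for $1\le i\le J$, and outputs all its edges in $U_1\cup\dots\cup U_J$. Let $H$ be the union of the outputs.

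The expected total output is at most some $Z=\tow_{\poly(1/\eps)}(k)\cdot n$. A machine whose output would exceed $Z/\eps$ outputs nothing. This affects $H$ with probability at most $\eps$, so we may ignore it.

For the analysis, let $M_i$ be a canonical MWM of $G\cap U_i$, using the filters of machine $1$. Put $x_e:=\Pr(e\in M_1)$. Then $x$ is a convex combination of matchings and $w\cdot x\ge(1-O(\eps))\opt(G)$. Call $e$ \emph{frequent} if $x_e\ge\tau$ and \emph{rare} otherwise. With probability at least $1-k(1-\tau)^J\ge1-\eps$, a frequent edge passes a filter of every machine, and so lies in $H$.

For rare edges define
\[
\hat x_e:=\frac1J\sum_{i=1}^J\one[e\in M_i],\qquad z_e:=2k\,\one[e\in S_0]\,\hat x_e,
\]
where $S_0$ belongs to machine $1$. Then $z$ is supported on $H$ and $\Ex z_e=x_e$. Conditioning on the $M_i$ gives
\[
\Var z(v)\le\frac1J+2k\sum_{\text{rare }e\ni v}\Big(x_e^2+\frac{x_e}J\Big)\le5\eps^3.
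\]
Discard a rare edge $e$ if $z_e>\eps^2$, or if $z(v)>\Ex z(v)+2\eps$ at one of its endpoints. By symmetry among the $M_i$,
\[
\Ex\big[z_e\one[e\text{ discarded}]\big]=x_e\Pr(e\text{ discarded}\mid e\in S_0\cap M_1).
\]
Under this conditioning $z_e$ has mean at most $2k(1/J+\tau)\le4\eps^3$, so it exceeds $\eps^2$ with probability at most $4\eps$. For $v\in e$ we then have $z(v)=z_e+z'(v)$, where $z'$ omits the terms of $e$ and of $M_1$. The variable $z'(v)$ is independent of the conditioning event and is always at most $z(v)$. By Chebyshev's inequality it exceeds $\Ex z(v)+\eps$ with probability at most $5\eps$. So the conditional probability above is at most $14\eps$.

Give value $x_e$ to the frequent edges in $H$ and value $z_e$ to the surviving rare edges. This vector has expected weight at least $(1-14\eps)\,w\cdot x$ and load at most $1+2\eps$ at each vertex. Divide it by $1+2\eps$ and apply Lemma~\ref{lem:round} with $\delta=\eps$.
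\end{proof}

The same proof works for the random clustering of~\cite{ABM19} with expected multiplicity $\ln(1/\eps)+O(1)$, since each edge then reaches some machine with probability $1-O(\eps)$. The rest of this section proves Lemma~\ref{lem:filter}.

\paragraph{Overview.} We first allow additive error. The filter grows in rounds, driven by vertex prices. In each round we want to admit edges whose weight exceeds the prices of their endpoints. The prices depend on previously admitted edges, most of which the learner never sees. They are local functions of those edges, however, so they have noisy estimates with small bias (Section~\ref{sec:est}). We use the estimates only in sums over large stars, where the noise averages out (Section~\ref{sec:star}). Gradient updates of the prices then produce a near-optimal matching (Section~\ref{sec:add}).

\subsection{Estimating Local Rules from a Sample}\label{sec:est}

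Let $\Ball_R^F(v)$ be the set of edges of $F$ with an endpoint at distance less than $R$ from $v$. A function $f_v$ of edge sets is \emph{$R$-local} if $f_v(F)=f_v(\Ball_R^F(v))$ for all $F$. The next lemma uses the Poisson smoothing of Orlitsky, Suresh and Wu~\cite{OSW16}, which Klusowski and Wu~\cite{KW18} applied to sampled graphs.

\begin{lemma}\label{lem:est}
Let $f_v$ be $R$-local with values in $[0,1]$, and let $s\ge1$ and $q,\tau\in(0,1/2]$. There is an $R$-local $\hat f_v$ with $|\hat f_v|\le K:=(2/q)^s(\tau q^s)^{-4/q}$ such that, for every multigraph $F$ and a $q$-sample $S$ of $F$,
\[
\Big|\Ex\hat f_v(S)-f_v(F)\,\one\big[|\Ball_R^F(v)|\le s\big]\Big|\le\tau.
\]
\end{lemma}
\begin{proof}
Call $X$ a \emph{ball} if $\Ball^X_R(v)=X$. For a ball $X\subseteq F$, let $\partial_FX$ consist of the edges of $F\setminus X$ that touch a vertex at $X$-distance less than $R$ from $v$. Then $\Ball_R^F(v)=X$ if and only if $\partial_FX=\emptyset$. Summing over the possible balls of a $u$-sample gives
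\begin{equation}\label{eq:one}
\sum_{\text{balls }X\subseteq F}u^{|X|}(1-u)^{|\partial_FX|}=1\qquad(0<u<1).
\end{equation}

Let $Z$ be Poisson with mean $\lambda:=2\ln(1/(\tau q^s))$. Define $g(i):=(1-1/q)^i\Pr(Z\ge i)$ and $\psi(j):=\Ex g(\Bin(j,q))$. Then $\psi(0)=1$, and for $j\ge1$,
\[
\psi(j)=(1-q)^j\,\Ex\sum_{i\le Z}(-1)^i\binom ji=(1-q)^j\,\Ex\Big[(-1)^Z\binom{j-1}Z\Big]=(1-q)^je^{-\lambda}L_{j-1}(\lambda).
\]
Here $L_{j-1}$ is the Laguerre polynomial, which satisfies $|L_{j-1}(\lambda)|\le e^{\lambda/2}$ for $\lambda\ge0$~\cite[(7.21.3)]{Sze75}. Hence $|\psi(j)|\le\tau q^s(1-q)^j$ for $j\geq 1$. Set
\[
\hat f_v(S):=\sum_{\text{balls }X\subseteq S,\ |X|\le s}f_v(X)\,q^{-|X|}\,g(|\partial_SX|).
\]
This function is $R$-local. Its mean is $\sum f_v(X)\psi(|\partial_FX|)$, over balls $X\subseteq F$ with $|X|\le s$. The term with $\partial_FX=\emptyset$ gives the target value. By~\eqref{eq:one} with $u=q$, the other terms total at most $\tau$ in absolute value. Finally, $|g(i)|\le(\lambda/q)^i/i!\le2^{-i}e^{2\lambda/q}$. So~\eqref{eq:one} for $S$ with $u=1/2$ gives $|\hat f_v|\le(2/q)^se^{2\lambda/q}=K$.
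\end{proof}

Call a random multigraph $F$ on $N$ vertices \emph{$\Delta$-thin} if $\Ex e^{\deg_F(v)/\Delta}\le2$ for all $v$. By convexity, a union of $\Delta_i$-thin graphs is $(\sum_i\Delta_i)$-thin. Charging each walk to a vertex of largest degree on it shows that there are at most $(\ell+1)\sum_u\deg_F(u)^\ell$ walks of length $\ell$. Since $\Ex\deg_F(u)^\ell\le2\,\ell!\,\Delta^\ell$, for $\Delta\ge2$ we get
\begin{equation}\label{eq:balls}
\Ex\sum_v|\Ball_{2R}^F(v)|\le\Lambda N,\qquad\Lambda=(R\Delta)^{O(R)}.
\end{equation}

\subsection{The Star Scan}\label{sec:star}

Let $G$ be a multigraph on $N$ vertices. The following procedure is in the spirit of the container algorithm of Kleitman and Winston~\cite{KW82}. It takes a $q$-sample $S$, a threshold $\theta$, parameters $\eta$ and $D$, and a number $\xi_u$ for each vertex $u$.

Every vertex keeps a current star of edges centered at it, initially empty. Scan $S$. An edge is \emph{admissible} at its position in the scan order if
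\begin{itemize}
\item its weight is at least $\theta$, and no parallel edge has been accepted;
\item its leaf is not dead and is the leaf of fewer than $D/\eta$ accepted edges; and
\item its center is not closed and is the center of fewer than $D/\eta^2$ accepted edges.
\end{itemize}
Each admissible edge of $S$ is \emph{accepted} and joins the current star of its center. When a star reaches $D$ edges, we test whether $\xi$ sums to at least $\eta D$ over its leaves. If so, the star \emph{passes}: it is frozen and its center becomes \emph{closed}. Otherwise it \emph{fails}: its leaves become \emph{dead}, and all edges with these leaves are removed from the current, unfrozen stars.

The output is the union $Q$ of the passed stars, together with the filter $U$ of all possible edges that are admissible at their own position. Admissible edges play the role of the free edges of~\cite{ABM19}. An edge is \emph{missed} if $G\cap U$ has no edge with the same endpoints and at least the same weight. Let $Q(A,B)$ denote the edges of $Q$ with leaf in $A$ and center in $B$.

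\begin{lemma}\label{lem:star}
Let $F\subseteq G$ be $\Delta$-thin, and let $A=\{u:f_u(F)=1\}$ for $R$-local Boolean functions $f_u$. Let $M\subseteq G$ be a matching whose edges have weight at least $\theta$, leaf in $A$, and center in a set $B$. All these objects may be random. Let $S,S'$ be fresh independent $q$-samples of $G$.

There are numbers $\xi_u$, computed from $f_u$ and $S'\cap F$, and a bound $D_0\le\exp\exp\poly(R,\Delta,1/q,1/\eta)$, such that for $D\ge D_0$:
\begin{enumerate}
\item[(i)] $Q\subseteq G\cap U$ has no parallel edges and has maximum degree at most $2D/\eta$;
\item[(ii)] $G\cap U$ is $4D/(\eta^2q)$-thin;
\item[(iii)] the expected number of missed edges of $M$ is at most $\Ex|Q(A,B)|/(\eta D)+12\eta N$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $\xi_u:=\hat f_u(S'\cap F)$ from Lemma~\ref{lem:est}, with $\tau:=\eta^3$ and $s:=\lceil\Lambda/\eta^3\rceil$. Part (i) is immediate.

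For (ii), fix $\xi$ and reveal $S$ in scan order. Let $d$ and $a$ count the admissible and the accepted edges of $G$ at $v$ so far. Then $2^{-a}(1-q/2)^{-d}$ is a martingale, and $a\le\kappa:=2D/\eta^2$. So $\Ex e^{qd/2}\le2^\kappa$ at the end, and Jensen's inequality gives $\Ex e^{qd/(2\kappa)}\le2$.

For (iii), let $\pi$ denote the run of the scan. Identify each star with its set of leaves, and define the seminorm
\[
\|z\|_\pi:=\Big|\sum_{u\text{ dead}}z_u\Big|+\frac1{\eta D}\sum_{\sigma\text{ passed}}\Big|\sum_{u\in\sigma}z_u\Big|.
\]
A leaf lies in at most $D/\eta$ passed stars, so $\|z\|_\pi\le2\eta^{-2}\|z\|_1$.

\emph{Counting missed edges.} A missed edge of $M$ has an endpoint of one of four kinds.
\begin{itemize}
\item A center that reached its cap. At most $ND/\eta$ edges are accepted, so there are at most $\eta N$ of these.
\item A leaf that reached its cap and never died. Its accepted edges remain in current or passed stars, which hold at most $DN$ edges in total. So there are at most $\eta N$ of these.
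\item A dead leaf in $A$. Failed stars have disjoint sets of $D$ leaves, so $\sum_{u\text{ dead}}\xi_u\le\eta N$. The count is thus at most $\eta N+|\sum_{u\text{ dead}}(\xi_u-\one_A(u))|$.
\item A closed center in $B$. Its passed star $\sigma$ satisfies $\eta D\le|\sigma\cap A|+|\sum_{u\in\sigma}(\xi_u-\one_A(u))|$.
\end{itemize}
So at most $|Q(A,B)|/(\eta D)+3\eta N+\|\xi-\one_A\|_\pi$ edges of $M$ are missed. It remains to show that $\Ex\|\xi-\one_A\|_\pi\le9\eta N$.

\emph{Bias.} Let $s':=\lceil K\Lambda/\eta^3\rceil$, and call $u$ \emph{good} if $|\Ball^F_{2R}(u)|\le s'$. Put $z_u:=\xi_u-\Ex_{S'}\xi_u$ for good $u$, and $z_u:=0$ otherwise. By Lemma~\ref{lem:est}, \eqref{eq:balls} and Markov's inequality,
\[
\Ex\|\xi-\one_A-z\|_1\le\tau N+\Lambda N/s+2K\Lambda N/s'\le4\eta^3N.
\]
This part contributes at most $8\eta N$.

\emph{Noise.} Fix everything except $S'$. The run $\pi$ depends on $z$, but it is determined by the positions of the failed tests. There are at most $2N$ tests and at most $N/D$ failures. Hence at most $(2eD)^{N/D}$ runs are possible.

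Fix one possible run $\pi$. For good $u$, the variable $z_u$ has mean zero, satisfies $|z_u|\le2K$, and depends only on the coins of the at most $s'$ edges in $\Ball_R^F(u)$. This ball shares an edge with the radius-$R$ balls of at most $s'+1\le2s'$ vertices. So $\Var(\sum_{u\in Y}z_u)\le8K^2s'|Y|$ for every set $Y$. The number of dead leaves is zero or at least $D$, and at most $N$ stars pass. Therefore
\[
\Ex\|z\|_\pi\le6K\sqrt{s'}\,N/(\eta\sqrt D).
\]
At most $s'N$ coins affect $z$, and each changes $\|z\|_\pi$ by at most $8Ks'/\eta^2$. By McDiarmid's inequality, $\|z\|_\pi-\Ex\|z\|_\pi$ is sub-Gaussian with variance proxy $O(K^2(s')^3N/\eta^4)$. The standard bound on a maximum of sub-Gaussian variables gives
\[
\Ex\max_\pi\|z\|_\pi=O\Big(K(s')^{3/2}\eta^{-2}\sqrt{\ln(2eD)/D}\Big)\,N.
\]
This is at most $\eta N$ once $D\ge D_0:=(Ks'/\eta)^{O(1)}$.
\end{proof}

\subsection{A Filter with Additive Error}\label{sec:add}

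We need a local matching algorithm of the kind introduced by Nguyen and Onak~\cite{NO08}.

\begin{lemma}\label{lem:local}
On $N$-vertex multigraphs with maximum degree $d$ and edge values $r(e)\le1$, a randomized distributed algorithm with $(2d)^{O(1/\delta)}$ rounds finds a matching whose expected value is within $2\delta N$ of the maximum.
\end{lemma}
\begin{proof}
Ignore edges with $r(e)\le0$, and let $\ell:=1/\delta$. A \emph{move} is a nonempty matching contained in a path of fewer than $2\ell$ edges. Applying it inserts its edges into the current matching $M$ and deletes the edges that they touch. Each vertex lies in at most $h=(2d)^{O(\ell)}$ moves. Start with $M=\emptyset$. In each phase, mark every move independently with probability $1/(4\ell h)$. Apply each marked move that has positive gain and shares no vertex with another marked move. The total gain is at least the sum of the individual gains, and a move of positive gain is applied with probability at least $1/(8\ell h)$.

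Let $M^\circ$ be optimal. In each component of $M\triangle M^\circ$, split the $M^\circ$-edges into consecutive runs of $\ell$ edges, the last possibly shorter. Each run is a move. At most $2|M^\circ|/\ell\le\delta N$ edges of $M$ touch two runs, so the gains of the runs sum to at least $r(M^\circ)-r(M)-\delta N$. In expectation, each phase therefore shrinks this quantity by a factor $1-1/(8\ell h)$. So $\lceil8\ell h\ln(1/\delta)\rceil$ phases suffice, and each takes $O(\ell)$ rounds.
\end{proof}

\begin{lemma}\label{lem:add}
Let $G$ be a multigraph on $N$ vertices with weights in $[0,1]$. From a $p$-sample one can construct a filter $U$ with $\Ex|G\cap U|\le\tow_{\poly(1/\delta)}(1/p)\cdot N$ and $\Ex\opt(G\cap U)\ge\opt(G)-O(\delta)N$.
\end{lemma}
\begin{proof}
Set $\Gamma:=\{\delta,2\delta,\dots,1\}$, $\eta:=\delta^3$, $L:=2\delta^{-9}$ and $T:=L^2/\delta^2$. Generate $2T$ independent samples of rate $q:=p/(2T)$, two for each round. Start with $F_0=\emptyset$ and prices $y^1=0$. Round $t=1,\dots,T$ uses the values $r_t(e):=w_e-y^t_u-y^t_v$ for $e=uv$, and has four steps.
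\begin{enumerate}
\item For each $(a,b)\in\Gamma^2$, let $A_a:=\{u:y^t_u\le a\}$ and run the scan of Lemma~\ref{lem:star} with $F=F_{t-1}$, $A=A_a$ and $\theta=a+b+\delta$. Use $D=D_t:=\lceil\max\{D_0,\delta^{-8}\}\rceil$. Let $Q_{ab}$ be the union of the passed stars. Add the edges of $G$ in these $\delta^{-2}$ filters to $F_{t-1}$, obtaining $F_t$. It is $\Delta_t$-thin, where $\Delta_0:=2$ and $\Delta_t:=\Delta_{t-1}+4D_t/(\delta^2\eta^2q)$.
\item Compute a matching $M_t$ by Lemma~\ref{lem:local} with values $r_t$, on $F_t$ without its vertices of degree above $\Delta_t/\delta$.
\item Put $x^t:=\one_{M_t}+\phi^t$, where $\phi^t:=(\delta\eta D_t)^{-1}\sum_{a,b}\one_{Q_{ab}(A_a,A_b)}$.
\item Let $y^{t+1}_v$ be the projection of $y^t_v+(\delta/L^2)(x^t(v)-1)$ onto $[0,1]$.
\end{enumerate}
The output $U$ is the union of all the filters, so $G\cap U=F_T$.

\emph{Implementation and size.} The learner does not execute Steps 2--4 on $G$, and it never knows the prices. It needs only a local rule for them. Fix the earlier filters, the sets $Q_{ab}$, and the random marks of Lemma~\ref{lem:local} for all potential moves. The learner knows these, and can label any edge with its membership in each filter and each $Q_{ab}$. Steps 2--4 of the earlier rounds then form a distributed algorithm that can be run on any labeled edge set. On $F_{t-1}$ it outputs $y^t$. Hence membership in $A_a$ is an $R_t$-local rule known to the learner, where $R_1=1$ and $R_{t+1}\le R_t+(\Delta_t/\delta)^{O(1/\delta)}$. The learner can also intersect a fresh sample with $F_{t-1}$. This is all that Step 1 requires.

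Each round increases $\max\{R_t,\Delta_{t-1},1/q\}$ by at most a constant number of exponentiations. So $\Delta_T\le\tow_{\poly(1/\delta)}(1/p)$, and $\Ex|F_T|\le\Delta_TN$. For fixed $p$ and $\delta$, each estimator is a sum over edge sets of constant size, and marks can be drawn when first needed. The running time is therefore polynomial.

\emph{One round.} Fix an MWM $M^*$ of $G$. Suppose $e\in M^*$ has $r_t(e)\ge3\delta$. Round the prices of its leaf and its center up to $a,b\in\Gamma$. Then $w_e\ge a+b+\delta$, so Lemma~\ref{lem:star}(iii) applies to $e$ in scan $(a,b)$, with $B=A_b$. Every edge of $Q_{ab}(A_a,A_b)$ has $r_t\ge\delta$. Summing over $(a,b)$, the expected number of these edges $e$ that are missed is at most $\Ex[r_t\cdot\phi^t]+12\delta N$.

Each missed edge has value at most $1$. The edges that are not missed have substitutes in $F_t$ of at least the same value, and the substitutes form a matching. Step 2 loses at most $3\delta N$ in expectation against any matching of $F_t$. The edges of $M^*$ with $r_t(e)<3\delta$ contribute at most $2\delta N$. Thus $\Ex[r_t\cdot x^t]\ge\Ex\, r_t(M^*)-17\delta N$. Since $r_t(M^*)\ge\opt(G)-\sum_vy^t_v$,
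\begin{equation}\label{eq:round}
\Ex\Big[w\cdot x^t-\sum_vy_v^t\big(x^t(v)-1\big)\Big]\ge\opt(G)-17\delta N.
\end{equation}

\emph{Averaging.} Lemma~\ref{lem:star}(i) gives $|x^t(v)-1|\le L$. Step 4 is online gradient ascent~\cite{Zin03}. For every $y^*\in[0,1]$, telescoping $(y^t_v-y^*)^2$ gives
\[
\sum_t(y^*-y_v^t)\big(x^t(v)-1\big)\le\frac{L^2}{2\delta}+\frac{\delta T}2=\delta T.
\]
Let $\bar x:=\frac1T\sum_tx^t$. Take $y^*=\one[\bar x(v)>1]$ for each $v$, and average~\eqref{eq:round}:
\[
\Ex\Big[w\cdot\bar x-\sum_v\max\{\bar x(v)-1,0\}\Big]\ge\opt(G)-18\delta N.
\]
Decrease $\bar x$ at overloaded vertices until all loads are at most $1$. The resulting weight is at least the expression in brackets. By Lemma~\ref{lem:star}(i), each $\phi^t$ has mass at most $\delta^{-6}/D_t\le\delta^2$ between any two vertices. Lemma~\ref{lem:round} completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:filter}}

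Generate three independent samples of rate $q:=p/3$.

Run greedy on the first sample. Let $c_v$ be the weight of the greedy edge at $v$, or $0$ if there is none. The filter rejects every edge $e=uv$ with $w_e\le\eps\max\{c_u,c_v\}$. This costs at most $\eps\sum_vc_v\le2\eps\opt(G)$. From now on, the windows $G_j$ and the numbers $\mu_j$ refer to the remaining graph.

As in~\cite{ABM19}, an edge is \emph{free} if both endpoints are unmatched when greedy reaches its position. Each free edge enters the greedy matching with probability $q$, so in expectation at most $n/(2q)$ edges of $G$ are free. Every other edge of $G_j$ has an endpoint $v$ with $c_v\in[\beta^{j-1},\beta^{j+3})$. A vertex serves in this way for at most four windows, and an edge lies in three. Hence
\begin{equation}\label{eq:mu}
\Ex\sum_j\mu_j\le4n+3n/(2q).
\end{equation}

Let $\nu_j$ be the size of a maximal matching in the second sample restricted to $G_j$. For each $g\in\{1,2,4,\dots\}$ with $g\le2(2\nu_j+1)/(q\eps^4)$, apply Lemma~\ref{lem:add} with $\delta=\eps^8$ to the $g$-contraction of $G_j$, using the third sample. Let $U$ consist of the non-rejected edges whose image passes one of these filters. The filters of a window are built only when an edge in that window is tested.

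Empty windows contribute no edges. For a nonempty window we have $\nu_j\le\mu_j$, so its contractions have $O(\mu_j/(q\eps^8))$ vertices in total. Together with~\eqref{eq:mu}, this proves the size bound.

The variable $2\nu_j$ stochastically dominates $\Bin(\mu_j,q)$, so $\Ex[\mu_j/(2\nu_j+1)]\le1/q$. By Markov's inequality, the power of two in $[\mu_j,2\mu_j)$ is among the values of $g$ with probability at least $1-\eps^4$. Otherwise we lose at most $\opt(G_j)\le\beta^{j+2}\mu_j$. So~\eqref{eq:win} holds conditionally on the first sample, and Lemma~\ref{lem:win} gives the approximation bound. \qed

\section{MapReduce Algorithms for Maximum Weight Matching}

In MapReduce the number of machines grows polynomially with the input. We therefore need a coreset whose size does not depend on $k$.

\begin{theorem}\label{thm:all}
For every $\eps\in(0,1)$ and $k\ge1$, MWM on general graphs has a $(1+\eps)$-approximate randomized composable coreset of size $\poly(1/\eps)\cdot n\rho\log(2W)$, where $W$ is the ratio of the largest to the smallest weight. The machines share $O(\log n)$ random hash functions.
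\end{theorem}

\begin{theorem}\label{thm:mr}
A two-round MapReduce algorithm computes a $(1+\eps)$-approximate MWM in expectation. With high probability it uses $O_\eps(\sqrt{mn\rho\log n}+n)$ memory per machine.
\end{theorem}
\begin{proof}
In the first round, also broadcast the hash functions and the largest weight held by each input machine. Edges lighter than $\eps/n$ times the overall maximum can then be ignored, so $W\le n/\eps$. Theorem~\ref{thm:all} gives size $s=O_\eps(n\rho\log n)$. If $s\ge m$, use a single machine. Otherwise take $k=\lceil\sqrt{m/s}\rceil$, so that $m/k+ks=O(\sqrt{ms})$. The procedures below run by exhaustive search in $O(s)$ additional space.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:all}}

\begin{lemma}\label{lem:ors}
For multigraphs on $N$ vertices with weights in $[0,1]$, and for every $k$, there is a coreset of size $O(\delta^{-4}N\cdot\ORS(N,\delta^6))$ whose union $H$ satisfies $\Ex\opt(H)\ge\opt(G)-O(\delta)N$.
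\end{lemma}

To deduce the theorem, apply this lemma with $\delta=\eps^8$ to the $g$-contraction of every window, for every power of two $g\le n$. Use one shared hash function for each $g$. There are $O(\log 2W)$ nonempty windows, and the contractions of each have $O(n/\eps^4)$ vertices in total. Lemma~\ref{lem:win} gives the approximation bound.

\begin{proof}[Proof of Lemma~\ref{lem:ors}]
Put $\gamma:=\delta^6$ and $t:=\ORS(N,\gamma)$. Round the weights down to multiples of $\delta$, at a cost of at most $\delta N$. The edges of one positive weight form a \emph{class}. An edge \emph{occupies} the ordered pair (leaf, center). A \emph{diagonal} is a set of pairs with distinct first coordinates and distinct second coordinates. A rectangle $A\times B$ is \emph{$S$-sparse} if $S$ occupies at most $N/\delta$ of its pairs.

\emph{The coreset.} We use two greedy procedures on sets of edges of one class, with ties broken in a fixed way. The first is a matching cover in the sense of~\cite{GKK12}. The second anticipates edges that the machine has not seen.
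\begin{itemize}
\item $C(E)$: start with $C=\emptyset$. While $E$ occupies a diagonal of at least $\gamma N$ pairs whose spanned rectangle contains no edge of $C$, add to $C$ one edge of $E$ for each of these pairs.
\item $P(S)$: start with $P=\emptyset$. While some $S$-sparse rectangle contains a diagonal of at least $\gamma N$ pairs outside $P$, occupied or not, add the whole rectangle to $P$.
\end{itemize}
The chosen diagonals form an ordered Ruzsa--Szemer\'edi sequence, in reverse order for $C$ and in the given order for $P$. So each procedure takes at most $t$ steps.

For each class, machine $i$ takes its edges $E^i$ of that class and draws a $\delta^2$-sample $S^i$ of them. It outputs $C(E^i)$. It also outputs one edge for each pair of $P(S^i)$ occupied by $E^i$, unless there are more than $40tN/\delta^3$ such pairs, which we call an \emph{overflow}. The size bound follows.

\emph{Safe edges.} Let $q:=\delta^2/k$. Call $e$ \emph{safe} if its pair lies in $P(S)$ with probability at least $1-\delta$, where $S$ is a $q$-sample of its class. Call $e$ \emph{lost} if no edge of $H$ has the same class and pair. We claim that a safe edge is lost with probability at most $4\delta$.

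Condition on the machine $i$ that holds $e$. The event $e\in S^i$ has probability $\delta^2$, so condition also on $e\notin S^i$. Now $S^i$ is a $q$-sample conditioned to omit $e$. Hence $P(S^i)$ omits the pair of $e$ with probability at most $\delta/(1-q)\le2\delta$. An overflow requires an $S^i$-sparse rectangle in which $E^i$ occupies more than $40N/\delta^3$ pairs. Given $E^i$, each such pair other than that of $e$ is occupied by $S^i$ independently with probability at least $\delta^2$. A Chernoff bound and a union bound over the rectangles show that an overflow has probability at most $4^Ne^{-4N/\delta}\le\delta$. This proves the claim.

\emph{Unsafe edges.} For the analysis, use Lemma~\ref{lem:split} to draw $J:=\delta^{-2}$ independent $q$-samples $S_1,\dots,S_J$ of each class from the edges of machine $1$. Call an edge \emph{unanimous} if its pair lies in all of $P(S_1),\dots,P(S_J)$ for its class. An unsafe edge is unanimous with probability at most $(1-\delta)^J\le\delta$. Therefore, for a fixed MWM $M^*$ of the rounded graph,
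\begin{equation}\label{eq:lost}
\Ex\,|\{e\in M^*:e\text{ is lost and unanimous}\}|\le2\delta N.
\end{equation}

\emph{A dual solution.} By the Cunningham--Marsh theorem~\cite[Chapter~25]{Sch03}, there are $y_v\ge0$, and $z_O\ge0$ on a laminar family of odd sets, such that
\[
y_u+y_v+\sum_{O\ni u,v}z_O\ge w_e\quad\text{for all }e=uv\in H,\qquad\sum_vy_v+\sum_Oz_O\frac{|O|-1}2=\opt(H).
\]
For each $O$ with $|O|>1/\delta$, remove $z_O$ and add $z_O/2$ to $y_v$ for all $v\in O$. Then cap $y$ at $1$ and round it up to $\{\delta,2\delta,\dots,1\}$. The solution stays feasible for $H$, and its value is at most $\opt(H)+2\delta N$. The maximal remaining odd sets and the other single vertices form \emph{blocks} of size at most $1/\delta$. Every edge $e=uv$ of $H$ between different blocks has $w_e\le y_u+y_v$. By weak duality, it suffices to show that $O(\delta N)$ edges of $M^*$ violate their dual constraint in expectation. Every violating edge is lost and has $w_e>y_u+y_v$.

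Fix a class, and grid values $a,b$ with $a+b$ less than its weight. Let $A:=\{v:y_v=a\}$ and $B:=\{v:y_v=b\}$. The edges of $E^1$ in $A\times B$ that join different blocks occupy no diagonal of $4\gamma N$ or more pairs. Otherwise, color the blocks red or blue at random. For some coloring, at least $\gamma N$ of these pairs have a red leaf and a blue center. The rectangle that they span contains no edge of $H$ of this class, which contradicts the stopping rule for $C(E^1)$.

By K\H{o}nig's theorem, we can remove at most $4\gamma N$ elements from $A$ and $B$ so that every edge of $E^1$ in the remaining rectangle lies inside a block. That rectangle is $E^1$-sparse, hence $S_i$-sparse for every $i\le J$. The edges of $M^*$ in it occupy a diagonal, so fewer than $\gamma N$ of them lie outside each $P(S_i)$. Thus all but $(4+J)\gamma N$ edges of $M^*$ of this class in $A\times B$ are unanimous.

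There are at most $\delta^{-3}$ choices of the class, $a$ and $b$. So at most $2\delta N$ violating edges are not unanimous, and~\eqref{eq:lost} bounds the others.
\end{proof}

\appendix
\section{Necessity of an Overhead in the Coreset Size}\label{app}

We adapt the hard instance of Goel, Kapralov and Khanna~\cite{GKK12}. As in~\cite{AB21}, gadgets hide from a random sample which induced matching matters. Our gadgets are stars whose sizes come from a variant of \v{S}palek's dual polynomial~\cite{Spa08}.

\begin{theorem}\label{thm:lb}
For every $\alpha\in[1,3/2)$ there are $\gamma,C>0$ with the following property. Suppose that a bipartite graph with $N\ge1/\gamma$ vertices on each side is an edge-disjoint union of $t$ induced matchings, each of size at least $(1/2-\gamma)N$. If $k\ge C\log(Nk)$ and $n\ge CN\log^2(Nk)$, then every $\alpha$-approximate coreset for unweighted bipartite matching, even with shared randomness, has size
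\[
s\ge\frac{nt}{Ck\log^2(Nk)}.
\]
\end{theorem}

For every $\gamma>0$ such graphs exist with $t=N^{\Omega(1/\log\log N)}$~\cite{GKK12}. Taking $N=2^{\Theta(k)}$ gives $s\ge2^{\Omega(k/\log k)}n$ for large $k$ and all sufficiently large $n$. For $k$ between a large multiple of $\log n$ and $n$, we may take $N=\Theta(n/\log^2n)$. The total size $ks$ is then at least a constant times the number of edges of the densest such graph.

\begin{proof}
Choose $\gamma$ with $3/(2\alpha)=1+5\gamma$. Let $a:=\lceil7/\gamma\rceil$ and $d:=\lceil\log_2(2kN/\gamma)\rceil$. For large $C$ we have $k\ge4ead$.

\emph{The gadget.} On $X:=\{0,1\}\cup\{ai^2:1\le i\le d\}$, let $\omega_x:=\prod_{x'\in X\setminus\{x\}}(x-x')^{-1}$. These are divided-difference weights, so $\sum_x\omega_xx^\ell=0$ for $0\le\ell\le d$. The weights $\omega_0$ and $\omega_1$ have opposite signs, and
\[
\frac{|\omega_{ai^2}|}{|\omega_0|}=\frac{2\,(d!)^2}{(ai^2-1)(d-i)!\,(d+i)!}\le\frac4{ai^2}.
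\]
Normalize the weights with the sign of $\omega_0$ to a distribution $\mathcal D_0$, and the others to a distribution $\mathcal D_1$. Their first $d$ moments agree, $\mathcal D_0(0)\ge1-\gamma$, and $\mathcal D_1(0)=0$. We have
\[
\Pr(\Bin(x,1/k)=i)=\sum_{\ell\ge i}(-1)^{\ell-i}\binom\ell i\binom x\ell k^{-\ell}.
\]
So the laws of $\Bin(x,1/k)$ for $x\sim\mathcal D_0$ and for $x\sim\mathcal D_1$ have total variation distance at most
\[
\sum_{\ell>d}\binom{ad^2}\ell(2/k)^\ell\le\sum_{\ell>d}(2ead/k)^\ell\le2^{-d}.
\]

\emph{The instance.} Trim the induced matchings $M_1,\dots,M_t$ to size $r:=\lceil(1/2-\gamma)N\rceil\le N/2$, and choose $j\in\{1,\dots,t\}$ uniformly. Give each of the $2N$ vertices $v$ a private set of $ad^2$ new vertices. Join $v$ to a uniformly random subset of them, whose size is drawn from $\mathcal D_0$ if $v\in V(M_j)$ and from $\mathcal D_1$ otherwise. The input consists of $h:=\lfloor n/(2N(1+ad^2))\rfloor\ge1$ independent copies, padded with isolated vertices. Each copy has a matching of size $2N-r\ge3N/2$.

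In one copy, every edge outside $M_j$ is covered by the $2N-2r$ original vertices outside $V(M_j)$, together with the vertices of $V(M_j)$ that have a pendant edge. This cover has expected size at most $(1+3\gamma)N$.

Given $j$, the view of one machine is within total variation distance $2N2^{-d}$ of a law that does not depend on $j$. Let $K$ be its coreset. Under that law, $|K\cap M_j|$ and $\frac1t\sum_i|K\cap M_i|$ have the same mean. Both lie in $[0,r]$, so their true means differ by at most $2N^22^{-d}\le\gamma N/k$. Summing over machines and copies, the union $H$ of the coresets satisfies
\[
(1+5\gamma)Nh\le\Ex\opt(H)\le(1+4\gamma)Nh+ks/t.
\]
Hence $ks\ge\gamma Nht$, which is the claimed bound.
\end{proof}

\end{document}
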